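# How far from optimal is a fine-tuned diffusion? Minimax value estimation from $K$ snapshots per trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for RL fine-tuning of a diffusion contain an approximation error that the learner cannot see. We ask how accurately the optimal value, and with it the sub-optimality gap of a policy, can be measured from $n$ trajectories with $K$ reward snapshots each. The rewards are only assumed bounded. In dimension $d$, the minimax error is of order $n^{-1/2}+n^{-4K/(d+2K)}$, provided that the initial state is deterministic or the running reward begins after time zero. The parametric rate therefore holds exactly when $K\ge d/6$. If the initial state has a density and rewards begin at once, the exponent stops improving at $K=2$. Our estimator assembles each term of the Feynman–Kac series from pieces of different trajectories.

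## 1 Introduction

Reward fine-tuning adds a drift $\pi$ to a pre-trained diffusion in order to maximize $J(\pi)$, the expected reward minus a KL penalty [UZB+24]. Mou [Mou25] showed that this can be done from $n$ trajectories of the pre-trained process, each observed at $K$ random times. For a function class $\mathcal F$, the learned value function obeys an oracle inequality of the schematic form

$$\text{error}\;\lesssim\;\text{approximation error of }\mathcal F\;+\;\text{complexity}_{n,K}(\mathcal F).\tag{1}$$

The first term is unknown to the learner, so (1) does not reveal whether a trained policy is nearly optimal. The number $K$ has a minor role in this theory: it controls a sampling error, which is made negligible by taking $K\asymp n^2$.

One could instead measure the gap $J^*-J(\pi)$ directly, where $J^*$ is the optimal value. The term $J(\pi)$ is affine in the rewards and is easy to estimate. This leaves the following question.

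> *With no model for the rewards, how accurately do the same data determine $J^*$, and how many snapshots per trajectory does this take?*

In regression and classification, the best achievable risk admits no distribution-free rate of estimation [ADG99, DSGW03]. For diffusion fine-tuning there is such a rate, and $K$ enters its exponent. We prove the following.

- The minimax error is $n^{-1/2}+n^{-4K/(d+2K)}$, up to constants, when the initial state is deterministic or the running reward begins after time zero. The lower bound holds for each individual diffusion satisfying our assumptions, even with noiseless rewards.
- When the initial state has a density and rewards begin at once, $K$ is replaced by $\min(K,2)$, up to one logarithm. If moreover $d>16$, no number of snapshots gives the parametric rate.
- One estimator proves both upper bounds. It joins pieces of independent trajectories through the known transition density, at the places where joining costs the least variance.

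Section 2 describes the model, Section 3 states the results, and Section 4 proves them. Section 5 lists what remains open.

**Notations:** We write $p_t$ for the law of $X_t$ and for its density, and $p_{s,t}(x,z)$ for the transition density. The constants $c,C>0$ may change from line to line. They may depend on the diffusion and on $(d,K,T,t_0,\alpha)$, but never on $n$ or on the rewards. Throughout, $n$ exceeds a constant of the same kind.

### 1.1 Related work

**RL for diffusions:** The papers [Mou25, Mou26] prove oracle inequalities for value functions and do not address estimation of the gap. The optimal value of a regularized decision process can be computed by multilevel Monte Carlo when rewards can be queried at chosen states [MRZ25]. Our data are passive. To our knowledge, no minimax rate for $J^*$ was known in the snapshot model.

**Optimal values and nonlinear functionals:** In linear contextual bandits, the optimal value can be easier to estimate than a good policy [KVB20, LKP+23]. Elbows in the rates for quadratic and cubic functionals go back to [BR88, BM95, KP96]. From that literature and from [RLTV08] we take the device of expanding around a pilot estimate and truncating higher-order U-statistics. Moment-matching priors come from [LNS99, CL11].

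**Sparsely observed paths:** For random curves with a fixed number of measurements each, that number does not change the exponent for mean estimation [CY11], and two measurements can suffice for root-$n$ estimation of eigenvalues [HMW06, CH26]. Sampling the terms of an exponential series at random times is the Poisson estimator of [Wag87, BPRF06]. Independent trajectories are joined in the stochastic mesh method [BG04] and in forward–reverse density estimation [MSS04]. The new ingredient here is the choice of where to join, together with the proof that the resulting rate is optimal.

## 2 Preliminaries

The pre-trained process is a known diffusion in $\mathbb R^d$, with path law $\mathbb P$:

$$dX_t=b_t(X_t)\,dt+\Lambda_t(X_t)^{1/2}\,dB_t,\qquad t\in[0,T],\qquad X_0\sim p_0 .$$

A policy adds an adapted drift $\pi$ and leaves $p_0$ unchanged. Given a running reward $r$, a terminal reward $y$ and a parameter $\alpha>0$, the objective is

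$$J(\pi)=\mathbb E^\pi\Big[y(X_T)+\int_0^T r_t(X_t)\,dt\Big]-\alpha D_{\rm KL}(\mathbb P^\pi\,\|\,\mathbb P).$$

### 2.1 The optimal value

Define

$$Z=\frac1\alpha\Big(y(X_T)+\int_0^T r_t(X_t)\,dt\Big),\qquad f(x)=\mathbb E[e^Z\mid X_0=x],\qquad \frac{d\mathbb P^*}{d\mathbb P}=\frac{e^Z}{f(X_0)} .$$

The law $\mathbb P^*$ is realized by a drift, by martingale representation and Girsanov's theorem. Expanding the KL divergence gives

$$J^*=\alpha\,\mathbb E\log f(X_0),\qquad J^*-J(\pi)=\alpha D_{\rm KL}(\mathbb P^\pi\,\|\,\mathbb P^*).\tag{2}$$

Thus $f$ is the Cole–Hopf transform of the value function at time zero. Its linear equation has potential $r/\alpha$. The potential is written as $\alpha r$ in [Mou25], which only rescales $r$.

### 2.2 Observational model

We use the data model of [Mou25], with the rewards recentered. There are $n$ independent trajectories, each with its own $K$ independent uniform times $t_1,\dots,t_K\in[0,T]$. For each trajectory the learner sees

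$$X_0,\qquad (t_i,X_{t_i},R_i)_{i=1}^K,\qquad X_T,\qquad Y=y(X_T).$$

Given the path and the times, the $R_i\in[-1,1]$ are independent. The law of $R_i$ depends only on $(t_i,X_{t_i})$ and has mean $r_{t_i}(X_{t_i})$.

Fix a known $t_0\in[0,T)$. The rewards are arbitrary measurable functions with $|r|,|y|\le1$ and $r_t=0$ for $t<t_0$. The minimax risk is

$$\mathcal R_{n,K}=\inf_{\widehat J}\ \sup\ \mathbb E|\widehat J-J^*|,$$

where the supremum is over rewards and noise laws. We distinguish two regimes.

- **Separated start:** $X_0$ is deterministic, or $t_0>0$.
- **Diffuse start:** $t_0=0$, $X_0$ has a density, and $p_t(x)$ is locally bounded on $[0,T)\times\mathbb R^d$.

### 2.3 Some illustrative examples

**Example 1 (Noisy ratings of generated samples).** In [Mou25], a noisy rating is modelled as a running reward on a short final window of a denoising diffusion. This is a separated start.

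**Example 2 (Path-integral control).** A system launched from a known state and charged a running cost [Kap05] also has a separated start.

**Example 3 (Process rewards).** A denoising diffusion rewarded along its whole trajectory has a diffuse start.

### 2.4 Benchmark: using each trajectory separately

Suppose $X_0$ is deterministic, and put $\beta=T/\alpha$. The statistic

$$e^{Y/\alpha}\sum_{m=0}^K\frac{\beta^m}{m!}R_1\cdots R_m$$

is unbiased for the terms of order at most $K$ in the exponential series for $f(X_0)$. Its sample mean is root-$n$ consistent when $K\ge\log n$. For fixed $K$, the omitted terms leave a bias that does not decrease with $n$. Those terms have to be built from several trajectories.

## 3 Main results

### 3.1 Minimax rates for the optimal value

**Technical assumptions:** The upper bounds use the Markov property and one bound on the transition kernel.

> **(HK)** For $0\le s<t<T$, the pair $(X_s,X_t)$ has a density $k_{s,t}$ with respect to $p_s\otimes p_t$. There are functions $w_t\ge0$ such that
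> $$k_{s,t}(x,z)\le (t-s)^{-d/2}\big(w_s(x)+w_t(z)\big),\qquad \sup_{t<T}\mathbb E\,w_t(X_t)^{3/4}<\infty .$$

The lower bounds use only local properties.

> **(LE)** The coefficients $b,\Lambda$ are continuous on $[0,T)\times\mathbb R^d$ and locally Lipschitz in $x$, and $\Lambda$ is positive definite. Paths are continuous on $[0,T]$. For $(t,z)$ in any compact subset of $(0,T)\times\mathbb R^d$, the density $p_{0,t}(x,z)$ is bounded uniformly in $x$.

**Proposition 1.** *Both assumptions hold in each of the following cases.*

*(a) $X$ is the time reversal of a standard Ornstein–Uhlenbeck process started from any data distribution with a finite moment of order greater than $3d$.*

*(b) $b$ and $\Lambda$ are continuous on $[0,T]\times\mathbb R^d$ and uniformly Lipschitz in $x$, $\Lambda$ is bounded and uniformly elliptic, and $X_0$ has such a moment.*

The verification is in Appendix A.1. We assume (HK) and (LE) from now on.

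**Theorem 1.** *With a separated start, for every fixed $K\ge1$,*

$$\mathcal R_{n,K}\;\asymp\;n^{-1/2}+n^{-4K/(d+2K)} .$$

**Theorem 2.** *With a diffuse start, the conclusion of Theorem 1 holds for $K\in\{1,2\}$. For every fixed $K\ge3$,*

$$c\Big(n^{-1/2}+\frac{n^{-8/(d+4)}}{\log n}\Big)\;\le\;\mathcal R_{n,K}\;\le\;C\big(n^{-1/2}+n^{-8/(d+4)}\big).$$

*If $d>16$, then also $\inf_{K\ge1}\mathcal R_{n,K}\ge c\,n^{-8/d}/\log^3n$.*

The upper bounds are proved in Section 4.1, and the lower bounds in Sections 4.2 and 4.3. All the lower bounds remain true when $R_i=r_{t_i}(X_{t_i})$ exactly.

Theorem 1 says that root-$n$ estimation takes one snapshot per six dimensions. Dependence between labels is therefore useful. For $d>6$, a budget of $L$ labels gives error $L^{-4/(d+2)}$ if each label lies on its own trajectory. The same labels in groups of $\lceil d/6\rceil$ give error $L^{-1/2}$.

The exponent has a short explanation. Consider space-time cells of width $h$ and duration $h^2$. Correlations of order $K+1$ among rewards within cells contribute $h^{2K}$ to $J^*$. One trajectory cannot supply $K+1$ snapshots, so two must meet in a cell. This happens about $n^2h^{d+2K}$ times, and the correlations are invisible below the scale $h=n^{-2/(d+2K)}$.

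Theorem 2 has a different cause. With a random start, (2) involves $\mathbb E f(X_0)^2$, which concerns two paths leaving the same point. Extra snapshots on one path do not reveal it. The same normalizer $f(X_0)$ is responsible for the initial value function bias described in [DDKC25].

### 3.2 The stitching estimator

Set $\kappa=K$ for a separated start and $\kappa=\min(K,2)$ for a diffuse start. Define

$$D=\max(d,6\kappa),\qquad \rho=n^{-4\kappa/(D+2\kappa)}=\max\big(n^{-1/2},\,n^{-4\kappa/(d+2\kappa)}\big).$$

Both upper bounds assert that $\mathcal R_{n,K}\le C\rho$. A Taylor expansion of the logarithm will reduce the problem to the moments

$$\theta_j(a)=\mathbb E\big[a(X_0)f(X_0)^j\big],\qquad 1\le j\le2\kappa+1,$$

where $a$ is known and bounded.

**Spiders.** A *shape* is a vector $\mathbf m=(m_1,\dots,m_j)$ of positive integers. Write $M=\sum_l m_l$ and $\mathbf m!=\prod_l m_l!$. The corresponding *spider* is a tree with a root and $j$ legs, where leg $l$ is a path of $m_l$ further nodes. It has $M$ edges.

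The law $\mathbb P_{\mathbf m}$ labels the spider as follows. Put $X_0\sim p_0$ at the root, at time $0$, and run $j$ conditionally independent trajectories from it. On trajectory $l$, draw $m_l$ uniform times and assign them to leg $l$ in increasing order. Each of these nodes records its time, its state and a reward observation $R_{l,i}$. The last node of the leg also records the terminal reward $Y_l$.

Let $\Omega$ be the event that all non-root times are at least $t_0$. Put

$$g_1(R)=\frac{T}{T-t_0}+\beta R,\qquad g_m(R_1,\dots,R_m)=\frac{\beta^m}{m!}R_1\cdots R_m\quad(m\ge2),$$

$$G_{\mathbf m}=a(X_0)\,\mathbf 1_\Omega\prod_{l=1}^j e^{Y_l/\alpha}\,g_{m_l}(R_{l,1},\dots,R_{l,m_l}).$$

The function $g_1$ covers the terms of orders zero and one in the exponential series. Expanding each factor $f(X_0)$ gives

$$\theta_j(a)=\sum_{\mathbf m}\mathbb E_{\mathbf m}G_{\mathbf m},\qquad |G_{\mathbf m}|\le\|a\|_\infty\frac{C^M}{\mathbf m!}.\tag{3}$$

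**Cuts.** For an edge $e$ from $(s,x)$ to $(t,z)$, write $k_e=k_{s,t}(x,z)$. Removing a set $S$ of edges splits the spider into $|S|+1$ *blocks*. Call $S$ *admissible* if every block has at most $K$ non-root nodes, all on one leg. The set of all edges is admissible.

One observed trajectory can fill such a block. We use its first few snapshots, in the order in which they were drawn, and its initial state or terminal reward when required. Let $\mathbb Q_S$ be the law obtained by filling the blocks with independent trajectories. Then

$$L_S:=\frac{d\mathbb P_{\mathbf m}}{d\mathbb Q_S}=\mathbf m!\;\mathbf 1\{\text{times increase along every leg}\}\prod_{e\in S}k_e .\tag{4}$$

Indeed, the first two factors are the density ratio of the times. Given increasing times, the Markov property shows that the states have density $\prod_e k_e$ under $\mathbb P_{\mathbf m}$ and $\prod_{e\notin S}k_e$ under $\mathbb Q_S$, relative to the product of their marginals. The rewards have the same conditional law under both.

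Give each block its own group of $N$ trajectories. For a function $F$ of the labelled spider, let $U_S(F)$ be the average of $FL_S$ over all $N^{|S|+1}$ ways of filling the blocks. By (4), it is unbiased for $\mathbb E_{\mathbf m}F$. Define the *cost* of a cut and the least cost by

$$V_S=\prod_{e\in S}\max(1,k_e/N),\qquad V=\min_{S\text{ admissible}}V_S .$$

Let $S^*$ be the minimizer, with ties broken in a fixed order.

**Algorithm 1.**

1. From half of the data, compute the pilot $\widehat f$ of Lemma 4 below.
2. Write the degree-$(2\kappa+1)$ Taylor polynomial of $\log z$ at $\widehat f(x)$ as $\sum_j a_j(x)z^j$.
3. For each shape with $M\le\log n$, set $N=\lfloor n/(2M+2)\rfloor$ and $v=N^{(D-2\kappa)/(D+2\kappa)}$. From the other half of the data, compute
$$\widehat\theta_j(a_j)=\sum_{\mathbf m:\,M\le\log n}\ \sum_{S\text{ admissible}}U_S\big(G_{\mathbf m}\mathbf 1\{S^*=S,\ V\le v\}\big).$$
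4. Output $\widehat J=\alpha\int a_0\,dp_0+\alpha\sum_{j=1}^{2\kappa+1}\widehat\theta_j(a_j)$.

Each configuration is thus assembled along its cheapest cut, and is discarded if even that cut is too expensive.

### 3.3 Sub-optimality gap guarantees

**Proposition 2.** *Let $\pi$ be a policy, fixed or trained on independent data, with $|\Lambda^{-1/2}\pi|\le L_\pi$. The minimax risk for estimating $J^*-J(\pi)$ differs from $\mathcal R_{n,K}$ by at most $(1+T)e^{L_\pi^2T/2}n^{-1/2}$.*

For comparison, a routine argument bounds how small the gap itself can be made.

**Proposition 3.** *For every fixed $K$ and every rule $\widehat\pi$, some rewards satisfy $\mathbb E[J^*-J(\widehat\pi)]\ge c\,n^{-2/(d+2)}$.*

Both are proved in Appendix A.2. For $d>2$, the gap can therefore be measured far more accurately than it can be reduced in the worst case. No fixed number of snapshots overcomes the second bound.

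## 4 Proofs

### 4.1 Proof of the upper bounds

We use four lemmas. The first shows that the cost controls the variance.

**Lemma 1.** *For admissible $S$ and bounded $F$,*

$$\operatorname{var}U_S(F)\le 2^{M+1}\,\mathbf m!\;N^{-1}\,\mathbb E_{\mathbf m}[F^2V_S].$$

The next two show that expensive configurations are rare.

**Lemma 2.** *For distinct edges $e_1,\dots,e_\ell$ with $\ell\le2\kappa$, and any $u_1,\dots,u_\ell>0$,*

$$\mathbb P_{\mathbf m}(k_{e_i}>u_i\text{ for all }i)\le CM^\ell\prod_i u_i^{-2/D}.$$

**Lemma 3.** *For $1\le u\le N$, we have $\mathbb P_{\mathbf m}(\Omega,\,V>u)\le C^M(Nu)^{-2\kappa/D}$.*

The last supplies the pilot. Note that $f$ takes values in $\mathcal I=[e^{-(1+T)/\alpha},e^{(1+T)/\alpha}]$.

**Lemma 4.** *There is an estimator $\widehat f$ with values in $\mathcal I$ such that $\mathbb E\int|\widehat f-f|^{2\kappa+2}\,dp_0\le C\rho$.*

We first deduce the upper bounds. Condition on the pilot. The coefficients $a_j$ are bounded by a constant, because $\widehat f\in\mathcal I$. By Lemma 4, the Taylor remainder contributes at most $C\rho$ to the risk. It remains to show that $\mathbb E|\widehat\theta_j(a)-\theta_j(a)|\le C\rho$ when $\|a\|_\infty\le1$.

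By (3) and the multinomial theorem, shapes with $M>\log n$ contribute at most $\sum_{M>\log n}(jC)^M/M!\le C/n$. For any other shape, $1\le v\le N$ and

$$(Nv)^{-2\kappa/D}=\frac vN=N^{-4\kappa/(D+2\kappa)}\le C^M\rho .\tag{5}$$

By Lemma 3, discarding the event $\{V>v\}$ creates a bias of at most $C^M\rho/\mathbf m!$. Since $2\kappa/D\le1/3$, the same lemma gives

$$\frac1N\mathbb E_{\mathbf m}\big[V\mathbf 1\{\Omega,V\le v\}\big]\le\frac1N+\frac{C^M}N\int_1^v(Nu)^{-2\kappa/D}\,du\le\frac1N+C^M\frac vN(Nv)^{-2\kappa/D}\le C^M\rho^2 .$$

The last step uses (5) and $\rho^2\ge1/n$. By Lemma 1 and (3), each summand in step 3 of the algorithm has standard deviation at most $C^M\rho/\sqrt{\mathbf m!}$. There are at most $2^M$ cuts per shape, and

$$\sum_{\mathbf m}\frac{(2C)^M}{\sqrt{\mathbf m!}}=\Big(\sum_{m\ge1}\frac{(2C)^m}{\sqrt{m!}}\Big)^j<\infty .$$

Summing the biases and the standard deviations proves $\mathcal R_{n,K}\le C\rho$. ∎

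#### 4.1.1 Proof of Lemma 1

Put $H=FL_S$. The Hoeffding decomposition of a multi-sample U-statistic gives

$$\operatorname{var}U_S(F)\le\sum_{A\ne\emptyset}N^{-|A|}\,\mathbb E_{\mathbb Q_S}\big[\mathbb E(H\mid A)^2\big].$$

Here $A$ ranges over sets of blocks, and conditioning on $A$ means conditioning on their labels. By Jensen's inequality, the right side can only grow if we also condition on the vector $\mathbf t$ of all times. We may take these times to be increasing along each leg, since $H=0$ otherwise.

Contract each block to a vertex. This gives a tree with edge set $S$, which we root at some block of $A$. Let $S_A$ consist of the edges joining the other blocks of $A$ to their parents. Then $|S_A|=|A|-1$, and deleting $S_A$ leaves exactly one block of $A$ in each component.

The product $W=\prod_{e\in S\setminus S_A}k_e$ satisfies $\mathbb E(W\mid A,\mathbf t)=1$. To see this, repeatedly integrate out a leaf of the remaining forest that is not in $A$. The blocks are independent, a state at time $t$ has law $p_t$, and

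$$\int k_{s,t}(x,z)\,p_s(dx)=\int k_{s,t}(x,z)\,p_t(dz)=1 .$$

The Cauchy–Schwarz inequality with weight $W$ now yields

$$\mathbb E(H\mid A,\mathbf t)^2\le(\mathbf m!)^2\,\mathbb E\Big(F^2W\prod_{e\in S_A}k_e^2\ \Big|\ A,\mathbf t\Big)=\mathbf m!\;\mathbb E\Big(F^2L_S\prod_{e\in S_A}k_e\ \Big|\ A,\mathbf t\Big).$$

Taking expectations and using (4),

$$\mathbb E_{\mathbb Q_S}\big[\mathbb E(H\mid A,\mathbf t)^2\big]\le\mathbf m!\;\mathbb E_{\mathbf m}\Big[F^2\prod_{e\in S_A}k_e\Big].\tag{6}$$

Finally, $\prod_{e\in S_A}k_e\le N^{|A|-1}V_S$, and there are at most $2^{M+1}$ sets $A$. ∎

#### 4.1.2 Proof of Lemma 2

Assumption (HK) remains true with $D$ in place of $d$, after multiplying $w$ by a constant. Let $\Delta_i$ be the duration of $e_i$, and let $W$ be the sum of the values of $w$ at the endpoints of the $\ell$ edges.

Given the times, a node at time $t$ has law $p_t$, so $\mathbb E(W^{3/4}\mid\mathbf t)\le C$. The event in the lemma forces $W>\max_i u_i\Delta_i^{D/2}$. By Markov's inequality, its conditional probability is at most

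$$C\min\big\{1,(\max_i s_i)^{-3D/8}\big\},\qquad s_i=u_i^{2/D}\Delta_i .$$

The $\Delta_i$ are spacings of uniform samples, independent across legs, so their joint density is at most $(M/T)^\ell$. Changing variables from $\Delta_i$ to $s_i$ produces the factor $\prod_i u_i^{-2/D}$. The remaining integral over $\mathbb R_+^\ell$ is finite, because $\ell\le D/3<3D/8$. ∎

#### 4.1.3 Proof of Lemma 3

Call an edge *heavy* if $k_e>N$. Cutting any other edge costs nothing. Below, union bounds over choices of edges are absorbed into $C^M$.

By Lemma 2, the probability of at least $2\kappa$ heavy edges is at most $C^MN^{-4\kappa/D}\le C^M(Nu)^{-2\kappa/D}$. We may therefore assume that there are at most $2\kappa-1$.

**Separated start.** Here $\kappa=K$. If $X_0$ is deterministic, edges at the root have $k_e=1$. If $t_0>0$, they have duration at least $t_0$ on $\Omega$. By (HK) and Markov's inequality, the probability that $\Omega$ occurs and one of them is heavy is at most $CN^{-3/4}$. This is at most $C(Nu)^{-2K/D}$, since $(Nu)^{2K/D}\le N^{2/3}$. So assume that no edge at the root is heavy.

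Cut all edges that are not heavy. What remains are runs of consecutive heavy edges, and a run of at most $K-1$ edges is a legal block. If $V>u$, some run must have $K+i$ edges, with $0\le i\le K-1$. Every other run then has at most $K-1$ edges.

Cutting the long run at any one of its positions $i+1,\dots,K$ leaves two pieces with at most $K-1$ edges each. Each of these cuts is admissible, so each of these $K-i$ edges has $k_e>Nu$. The other $2i$ edges of the run are heavy. By Lemma 2, this has probability at most

$$C^M(Nu)^{-2(K-i)/D}N^{-4i/D}=C^M(Nu)^{-2K/D}(u/N)^{2i/D}\le C^M(Nu)^{-2K/D}.$$

**Diffuse start.** If $\kappa=1$, cut every edge. With at most one heavy edge, $V>u$ forces some $k_e>Nu$, and Lemma 2 applies.

If $\kappa=2$, cut every edge except the one with the largest $k_e$. This is admissible. With at most two heavy edges, $V>u$ forces two edges to exceed $Nu$, which has probability at most $C^M(Nu)^{-4/D}$. With three heavy edges, it forces two of them to exceed $N\sqrt u$. This has probability at most

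$$C^M(N\sqrt u)^{-4/D}N^{-2/D}=C^M(Nu)^{-4/D}(u/N)^{2/D}\le C^M(Nu)^{-4/D}.\qquad∎$$

#### 4.1.4 Proof of Lemma 4

Take one leg, $a\equiv1$ and $u=n^{D/(D+2\kappa)}$. Then $u^{-4\kappa/D}=(u/n)^2=\rho$. Define

$$f_u(x)=\sum_{1\le m\le\log n}\mathbb E_m\big[G_m\mathbf 1\{\max_e k_e\le u\}\mid X_0=x\big].$$

**Bias.** Let $q_m(x)=\mathbb P_m(\max_e k_e>u\mid X_0=x)$. By (3), applied conditionally on $X_0$,

$$|f-f_u|\le\frac Cn+\sum_m\frac{C^m}{m!}q_m .$$

The integral $\int q_m^{2\kappa}\,dp_0$ is the probability that, in a spider with $2\kappa$ legs of length $m$, every leg has an edge with $k_e>u$. By Lemma 2 it is at most $C^m\rho$. Minkowski's inequality gives $\int|f-f_u|^{2\kappa}\,dp_0\le C\rho$.

**Variance.** Fix the root at $x$, cut every edge, and fill the $m$ nodes from groups of $N=\lfloor n/(10m)\rfloor$ trajectories. For large $n$ we have $u\le N$. By (4), the resulting U-statistic is unbiased for the $m$th term of $f_u(x)$.

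Repeat the proof of Lemma 1 with the tree rooted at the fixed root. Every block of $A$ now has a parent, so (6) holds with $|S_A|=|A|$. The variance is therefore at most

$$\frac{C^m}{m!}\sum_{A\ne\emptyset}(u/N)^{|A|}\le\frac{C^m}{m!}\cdot\frac un .$$

Summing over $m$ gives an unbiased estimator of $f_u(x)$ with variance at most $\sigma^2=C\sqrt\rho$.

Let $\widetilde f(x)$ be the median of five independent copies. Chebyshev's inequality gives $\mathbb P(|\widetilde f(x)-f_u(x)|>s)\le10(\sigma/s)^6$, and hence $\mathbb E|\widetilde f(x)-f_u(x)|^4\le C\rho$. Let $\widehat f$ be $\widetilde f$ clipped to $\mathcal I$. Since $\widehat f-f$ is bounded and $2\kappa+2\ge4$,

$$|\widehat f-f|^{2\kappa+2}\le C|\widetilde f-f_u|^4+C|f_u-f|^{2\kappa}.$$

Integrating proves the lemma. ∎

### 4.2 Proof of the lower bound in Theorem 1

This argument applies to both kinds of start, so it also covers $K\le2$ in Theorem 2. We use two lemmas, proved in Appendix A.3. In the *coin model*, $R_i\in\{-1,1\}$ when $t_i\ge t_0$, and $R_i=0$ otherwise.

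**Lemma 5.** *The minimax risk with noiseless rewards is at least the minimax risk in the coin model.*

**Lemma 6.** *Fix a compact set $Q$ and $T'<T$. For an interval $I\subset[0,T']$ of length $\delta$, and $0<u\le1$,*

$$\mathbb P\Big(X\text{ visits }Q\text{ during }I,\ \sup_{s,t\in I}|X_t-X_s|\ge u\Big)\le Ce^{-cu^2/\delta}.$$

We also use Le Cam's bound. Suppose two priors on the rewards induce data laws $P_0,P_1$. For any estimator and any numbers $J_0,J_1$, the triangle inequality gives

$$\sum_{\iota=0,1}\mathbb E_\iota|\widehat J-J^*|\ \ge\ |J_1-J_0|\big(1-d_{\rm TV}(P_0,P_1)\big)-\sum_{\iota=0,1}\mathbb E_\iota|J^*-J_\iota| .\tag{7}$$

Work in the coin model with $y=0$. The two rewards $r=\pm c(nK)^{-1/2}\mathbf 1\{t\ge t_0\}$ give data laws within total variation $1/2$, and their optimal values differ by order $n^{-1/2}$. This proves the parametric lower bound. It remains to treat $d>6K$.

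**The priors.** Place mass $2^{-K}\binom{K+1}{i}$ at the point $-1+2i/(K+1)$, for $0\le i\le K+1$. Assign this mass to $\mu_1$ if $K+1-i$ is even, and to $\mu_0$ otherwise. Both are probability measures. Their moment generating functions satisfy, for $s\ge0$,

$$\varphi_1(s)-\varphi_0(s)=2^{-K}e^{-s}\big(e^{2s/(K+1)}-1\big)^{K+1}\ \ge\ c\,e^{-s}s^{K+1}.\tag{8}$$

The difference vanishes to order $K+1$ at zero, so the first $K$ moments of $\mu_0$ and $\mu_1$ agree.

Fix a compact time interval inside $(t_0,T)$ and a cube $Q_0$ with $\mathbb P(X_t\in Q_0)\ge3/4$ for all $t$. Let $Q$ be $Q_0$ enlarged by $1$ on each side. Pack the interval with slabs of duration $h^2$. A *cell* is the product of a slab and a cube of the grid $h\mathbb Z^d$ contained in $Q$.

Under prior $\iota$, the reward on cell $\gamma$ is a constant $\xi_\gamma\sim\mu_\iota$, independently over cells. It vanishes elsewhere.

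**Separation.** Let $\tau_\gamma$ be the time that the path spends in $\gamma$. Apply Lemma 6 with $u$ a large constant multiple of $h$. In each slab, with probability at least $1/2$, the path starts in $Q_0$ and stays within a bounded number of cells. One of these cells then has $\tau_\gamma\ge ch^2$. There are at least $ch^{-2}$ slabs, so

$$\mathbb E\sum_\gamma\tau_\gamma^{\,\ell+1}\ge c\,h^{2\ell}\qquad(1\le\ell\le K).\tag{9}$$

The prior mean of $f(x)$ is

$$F_\iota(x)=\mathbb E\Big[\prod_\gamma\varphi_\iota(\tau_\gamma/\alpha)\ \Big|\ X_0=x\Big].$$

We have $\varphi_1(s)\ge\varphi_0(s)\ge e^{-s}$ and $\sum_\gamma\tau_\gamma\le T$. Telescoping the product and using (8) gives $F_1(x)-F_0(x)\ge c\,\mathbb E[\sum_\gamma\tau_\gamma^{K+1}\mid X_0=x]$. Put $J_\iota=\alpha\,\mathbb E\log F_\iota(X_0)$. Since $F_\iota\in\mathcal I$, (9) gives $J_1-J_0\ge ch^{2K}$.

**Concentration.** Changing $\xi_\gamma$ changes $f(x)$ by at most $C\,\mathbb E[\tau_\gamma\mid X_0=x]$. By (LE), each of these quantities is at most $Ch^{d+2}$, and their sum is at most $C$. The Efron–Stein inequality gives $\operatorname{var}_\iota f(x)\le Ch^{d+2}$. Therefore

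$$\mathbb E_\iota|J^*-J_\iota|\le Ch^{(d+2)/2}=o(h^{2K}).$$

**Indistinguishability.** Condition on all paths and observation times. If a cell holds $\ell$ snapshots, the probability of any pattern of its coins is the prior mean of a polynomial of degree $\ell$ in $\xi_\gamma$. So the two conditional data laws coincide unless some cell holds at least $K+1$ snapshots.

Any $K+1$ snapshots come from $j\ge2$ trajectories, and for each $j$ there are at most $Cn^j$ choices. A given choice falls in a given cell with probability at most $Ch^{2(K+1)}h^{dj}$. There are at most $Ch^{-d-2}$ cells. When $nh^d\le1$, it follows that

$$d_{\rm TV}(P_0,P_1)\le Ch^{2K-d}\sum_{j=2}^{K+1}(nh^d)^j\le Cn^2h^{d+2K}.$$

Take $h=\varepsilon n^{-2/(d+2K)}$ for a small constant $\varepsilon$. Then $nh^d\le1$ and $d_{\rm TV}\le1/2$. By (7), the risk is at least $cn^{-4K/(d+2K)}$. Lemma 5 transfers both lower bounds to noiseless rewards. ∎

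### 4.3 Proof of the remaining lower bounds in Theorem 2

For $d\le12$ the parametric bound suffices, so let $d>12$. Take $y=0$ and noiseless rewards.

**The priors.** Fix a cube $Q$ with $\mathbb P(X_0\in Q)>0$ and tile it by cubes of side $h$, where $h$ will be polynomially small in $n$. Split $[h^2/2,h^2]$ into $L=\lceil C_1\log n\rceil$ intervals of length $\delta=h^2/(2L)$. A cell $\gamma$ is now the product of one interval and one small cube. Let $\gamma'$ and $\gamma''$ be its left and right thirds in the first space coordinate.

Draw independent uniform signs $\xi_\gamma$. Under prior $\pm$, the reward is $\xi_\gamma$ on $\gamma'$, is $\pm\xi_\gamma$ on $\gamma''$, and vanishes elsewhere.

Say that a path *crosses* if it visits both $\gamma'$ and $\gamma''$ for some cell. By Lemma 6 with $u=h/3$, this has probability at most $CLe^{-cL}\le n^{-2}$ when $C_1$ is large.

**Separation.** Let $\tau'_\gamma,\tau''_\gamma$ be the occupation times of $\gamma',\gamma''$, and let bars denote conditional expectation given $X_0$. Then $Z=\alpha^{-1}\sum_\gamma\xi_\gamma(\tau'_\gamma\pm\tau''_\gamma)$ and $|Z|\le h^2/\alpha$. Expanding (2),

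$$J^*/\alpha=\mathbb EZ+\tfrac12\mathbb EZ^2-\tfrac12\mathbb E\bar Z^2+O(h^6).$$

Let $J_\pm$ be the prior means of $J^*$. Averaging over the signs gives

$$J_--J_+=\frac2\alpha\sum_\gamma\Big(\mathbb E[\bar\tau'_\gamma\bar\tau''_\gamma]-\mathbb E[\tau'_\gamma\tau''_\gamma]\Big)+O(h^6).\tag{10}$$

The sum $\sum_\gamma\tau'_\gamma\tau''_\gamma$ is at most $h^4$ and vanishes unless the path crosses. Its mean is therefore at most $h^4n^{-2}$.

For the other sum, start the process at $x\in Q$. By continuity of the coefficients,

$$\sup_{t\le h^2}\big|X_t-x-\Lambda_0(x)^{1/2}B_t\big|/h\ \longrightarrow\ 0$$

in probability, uniformly in $x\in Q$. Each third of the small cube containing $x$ contains a ball of radius $h/6$, and $\Lambda_0$ is uniformly positive definite on $Q$. So for every $t\in[h^2/2,h^2]$, the state $X_t$ lies in each third with probability at least $c$.

Hence $\bar\tau'_\gamma,\bar\tau''_\gamma\ge c\delta$ for the $L$ cells above the cube containing $X_0$. By (10),

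$$J_--J_+\ge cL\delta^2-Ch^4n^{-2}-Ch^6\ge c\,h^4/\log n .$$

**Concentration.** Flipping one sign changes $J^*$ by at most $C\,\mathbb E(\tau'_\gamma+\tau''_\gamma)\le C\delta h^d$. There are at most $CLh^{-d}$ signs. By the Efron–Stein inequality, $\mathbb E_\pm|J^*-J_\pm|\le Ch^{d/2+2}=o(h^4/\log n)$.

**Indistinguishability.** Given the paths and times, the two data laws agree unless some cell has snapshots in both $\gamma'$ and $\gamma''$. With probability at least $1-1/n$, no trajectory crosses. Two such snapshots must then come from different trajectories.

For fixed $K$, this has probability at most

$$Cn^2\cdot Lh^{-d}\cdot(\delta h^d)^2\le Cn^2h^{d+4}/L .$$

This tends to zero for $h\asymp n^{-2/(d+4)}$. Then (7) gives the bound $cn^{-8/(d+4)}/\log n$.

For arbitrary $K$, apply Lemma 6 on $[0,h^2]$ with $u=Ch\sqrt{\log n}$. With probability at least $1-1/n$, every trajectory that visits $Q$ in this interval moves by less than $u$ during it. Two trajectories that visit the same small cube then start within distance $3u$ of each other, and within distance $1$ of $Q$. Some pair does so with probability at most $Cn^2u^d$.

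This is at most $1/4$ when $h$ is a small constant multiple of $n^{-2/d}/\sqrt{\log n}$. Now (7) gives $cn^{-8/d}/\log^3n$, with constants independent of $K$. ∎

## 5 Discussion

The distance of a fine-tuned diffusion from optimality can be measured without a function class. The number of snapshots per trajectory determines the exponent of the error. Several questions remain.

- With a diffuse start and $K\ge3$, our bounds differ by one logarithm. When $K$ grows with $n$, we do not know whether the exponent $8/d$ is attained.
- Algorithm 1 needs the transition densities, and we make no claim of computational efficiency. Our rates are for fixed $d$ and $\alpha$. In very high dimension, the series estimator of Section 2.4 is the more practical choice.
- It is natural to ask how smoothness of the reward trades off against $K$, and whether observation times shared across trajectories can lower the threshold $d/6$.

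## A Proofs of auxiliary results

### A.1 Proof of Proposition 1

In both cases, $\sup_t\mathbb E|X_t|^q<\infty$ for some $q>3d$. By Hölder's inequality,

$$\int p_t^{1/4}\le\Big(\int p_t(x)(1+|x|)^q\,dx\Big)^{1/4}\Big(\int(1+|x|)^{-q/3}\,dx\Big)^{3/4}\le C .$$

So $w_t=C/p_t$ meets the moment condition in (HK) whenever $X_t$ has a density.

In case (a), the density $\psi_{s,t}(x\mid z)$ of $X_s$ given $X_t=z$ is Gaussian, with mean $e^{-(t-s)}z$ and covariance $(1-e^{-2(t-s)})I$. Since $k_{s,t}(x,z)=\psi_{s,t}(x\mid z)/p_s(x)$, (HK) holds.

For $t<T$, the density $p_t$ is smooth and positive, so the coefficients are smooth. Uniformly for $t$ bounded away from zero and $|u|\le1$,

$$\psi_{0,t}(x\mid z+u)+\psi_{0,t}(x\mid z-u)\ge c\,\psi_{0,t}(x\mid z).$$

Integrating over $u$ and using the local lower bound on $p_t$ gives $p_0(x)\ge c\,\psi_{0,t}(x\mid z)$ for $(t,z)$ in a compact set. Hence $p_{0,t}(x,z)=\psi_{0,t}(x\mid z)p_t(z)/p_0(x)$ is bounded there, which proves (LE).

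In case (b), the Gaussian upper bound of [MPZ21] gives $p_{s,t}(x,z)\le C(t-s)^{-d/2}$ for all $x,z$ and $s<t$. This implies (LE). It also implies (HK), with $w_0=0$, because $k_{s,t}(x,z)=p_{s,t}(x,z)/p_t(z)$. ∎

### A.2 Proofs of Propositions 2 and 3

For Proposition 2, condition on $\pi$. The KL term in $J(\pi)$ and the marginal density ratios $\omega_t=dp_t^\pi/dp_t$ are known. Girsanov's theorem and Jensen's inequality give $\mathbb E\,\omega_t(X_t)^2\le e^{L_\pi^2T}$.

The sample mean of $\omega_T(X_T)Y+T\omega_{t_1}(X_{t_1})R_1$ is unbiased for the expected reward under $\pi$. Its standard deviation is at most $(1+T)e^{L_\pi^2T/2}n^{-1/2}$. Adding or subtracting the resulting estimate of $J(\pi)$ converts an estimator of either target into an estimator of the other.

For Proposition 3, put independent uniform signs on the cells of Section 4.2, with $y=0$ and no noise. Take $h=\varepsilon n^{-1/(d+2)}$, so that each cell is unsampled with probability at least $1/2$. Obtain $r'$ from $r$ by redrawing the signs of the unsampled cells. The pairs $(r,\text{data})$ and $(r',\text{data})$ have the same law.

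By (2), a gap is at least a constant times the squared Hellinger distance to the optimal path law. The two optimal laws have densities bounded above and below. The triangle inequality therefore shows that the two gaps of any policy sum to at least

$$c\,\mathbb E\Big[\Big(\log\frac{d\mathbb P_r^*}{d\mathbb P_{r'}^*}\Big)^2\Big]\ \ge\ c\,\mathbb E\operatorname{var}\Big(\int_0^T(r_t-r_t')(X_t)\,dt\ \Big|\ X_0\Big).$$

Averaged over the signs and the data, this is at least $c\sum_\gamma\mathbb E\operatorname{var}(\tau_\gamma\mid X_0)$. By (9) and (LE), that sum is at least $ch^2-Ch^{d+2}\ge cn^{-2/(d+2)}$. ∎

### A.3 Proofs of Lemmas 5 and 6

For Lemma 5, fix $(r,y)$ and split $[0,T]$ into $L$ equal intervals. Draw $U_1,\dots,U_L$ independently and uniformly from $[-1,1]$. On interval $l$, set

$$r_t^L(x)=\operatorname{sign}(r_t(x)-U_l)\,\mathbf 1\{t\ge t_0\}.$$

Except with probability at most $(nK)^2/L$, all snapshots fall in different intervals. Noiseless observations of $r^L$ then have the law of coin observations of $r$.

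Given a path, $\int(r^L_t-r_t)(X_t)\,dt$ has mean zero and variance at most $T^2/L$. Hence $\mathbb E|J^*(r^L)-J^*(r)|\le C/\sqrt L$. We may assume that estimators are bounded by $1+T$. Letting $L\to\infty$ shows that the coin-model risk of any estimator is at most its worst-case noiseless risk.

For Lemma 6, let $\sigma$ be the first time in $I$ at which the path is within distance $1$ of $Q$. On the event in the lemma, the path moves at least $u/2$ from $X_\sigma$ before $I$ ends. If $\sigma$ is the left endpoint of $I$, this is the triangle inequality. Otherwise the path must still travel a distance $1$ to reach $Q$.

Until it has moved by $u/2$, the path stays within distance $2$ of $Q$, where the coefficients are bounded. Over this period the drift contributes at most $C\delta$, and the martingale part has quadratic variation at most $C\delta$. If $C\delta\le u/4$, the exponential martingale inequality gives the claim. Otherwise $u^2/\delta$ is bounded, and the claim holds after enlarging the constant. ∎
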